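# A Short Proof of the Multi-Period Value-at-Risk Bound for Bandit-Arm Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the PAC bound of Yu and Nikolova for choosing a sequence of bandit arms whose total reward has least value-at-risk. We obtain the multi-period guarantee from a single-period comparison by adding one uniform random variable to the total reward and replacing the summands one at a time. The only outside result used is Hoeffding's inequality. If the estimated distribution is evaluated exactly, this proves the bound at every risk level, with fewer samples. For the CuRisk Algorithm, which evaluates it approximately, we prove the bound with its original constants under a condition that holds automatically at all risk levels from 0.01 to 0.5. A counterexample shows that the bound is false for CuRisk if no condition is imposed.

## 1 Introduction

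A risk-averse decision-maker in a bandit problem cares about the lower tail of the total reward. The value-at-risk (V@R) measures this tail by a quantile. Quantiles are not additive, so a guarantee for each arm does not immediately give a guarantee for a sequence of $\tau$ arms. The main result of [Yu and Nikolova, 2013a], their Theorem 5.2, is such a guarantee. It concerns the CuRisk Algorithm, which estimates the distribution of each arm by a histogram and convolves the histograms.

The difficulty lies in the assumption that each reward value has probability at least $\gamma$. For one arm, this assumption converts errors in probability into errors in quantiles. A sum of $\tau$ rewards does not inherit it, since its atoms can be as small as $\gamma^\tau$. We therefore make the conversion before taking the sum. The following example shows the obstacle to doing so, and how to remove it.

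**Example 1.1** (Effect of a uniform perturbation). Let $Y$ be uniform on $\{1,2\}$, and let $\widehat Y$ take these values with probabilities $1/2-\eta$ and $1/2+\eta$. However small $\eta>0$ is, $Y+h$ stochastically dominates $\widehat Y$ only if $h\geqslant 1$. Over $\tau$ periods, these shifts add up to the useless bound $\tau$. Now let $U$ be independent and uniform on $(0,1)$. Then $Y+U+2\eta$ dominates $\widehat Y+U$. Since $U$ appears on both sides, it can be used again for the next summand. The total shift is $2\eta\tau$, and we round it to an integer only once.

This observation is the whole statistical argument. The remaining work concerns the numerical inversion formula inside CuRisk. Its error is harmless at the usual risk levels, but at extreme levels it makes the published statement false. Our theorem for CuRisk therefore carries one extra condition.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 treats one period, and Section 5 gives the multi-period bounds. Section 6 contains the counterexample, and Section 7 lists open questions. The results of Sections 4 and 5 are proved in the appendix.

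## 2 Problem formulation

There are $n$ arms and $\tau$ periods, and we write $[n]=\{1,\dots,n\}$. Arm $i$ yields the reward $X_t^i$ at time $t$. The risk level $\lambda\in(0,1)$, the accuracy $\varepsilon>0$ and the confidence parameter $\delta\in(0,1)$ are fixed.

**Assumption 2.1** (Independence). The rewards are mutually independent, and those of each arm are identically distributed.

**Assumption 2.2** (Grid-valued rewards). For an integer $K\geqslant2$, the scaled rewards $KX_t^i$ take values in $[K]$. Their unknown mass functions satisfy $d_i(k)\geqslant\gamma>0$ for all $i\in[n]$ and $k\in[K]$. In particular, $\gamma\leqslant1/K$.

*Remark 1* (Conventions). Yu and Nikolova call the reward values $v_1,\dots,v_K$. Their algorithm represents $v_k$ by the monomial $z^k$ and a threshold $x$ by the index $\lfloor xK\rfloor$, so it presupposes the grid $v_k=k/K$. The case $K=1$ is trivial. As in their experiments, an arm may be selected zero times.

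For a sequence $a\in[n]^\tau$, let $S_a=K\sum_{t=1}^\tau X_t^{a_t}$. Let $p_a$ and $F_a$ denote its mass function and distribution function, and let
$$q_a\triangleq\min\{k\in\mathbb Z:F_a(k)>\lambda\}.$$
The V@R of the total reward is $\rho_\lambda^V(\sum_tX_t^{a_t})=-q_a/K$. Hence, the *risk error* of a sequence $c$ is
$$\left|\min_{a\in[n]^\tau}\rho^V_\lambda\Big(\sum_{t=1}^\tau X_t^{a_t}\Big)-\rho^V_\lambda\Big(\sum_{t=1}^\tau X_t^{c_t}\Big)\right|=\frac{\max_a q_a-q_c}{K}.$$

We observe $N$ independent samples of each arm and form the histograms $\widehat d_i$ on $[K]$. We define $\widehat S_a,\widehat p_a,\widehat F_a,\widehat q_a$ as above, using independent summands with mass functions $\widehat d_{a_1},\dots,\widehat d_{a_\tau}$. In probabilities involving these summands, the samples are held fixed.

## 3 Related work

The problem, the CuRisk Algorithm and the form of the bound are due to [Yu and Nikolova, 2013a]. Their proof is deferred to the appendix of [Yu and Nikolova, 2013b]. We have not been able to consult that appendix and use nothing from it. We know of no other proof. In combinatorial bandits, arm-wise stochastic dominance is used by [Chen *et al.*, 2016] for expected nonlinear rewards, and by [Ayyagari and Dukkipati, 2021] for the average value-at-risk.

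Our tools are known in other settings. Adding uniform noise to integer data in order to regularize quantiles is called jittering [Machado and Santos Silva, 2005]. An independent summand that creates stochastic dominance is called a catalyst; see [Aubrun and Nechita, 2009] and [Pomatto *et al.*, 2020]. Exchanging summands one at a time is Lindeberg's method. What we add is the use of a single jitter as the catalyst for all $\tau$ exchanges.

For the inversion error, we use the aliasing identity of [Abate and Whitt, 1992] and the resampling argument behind the inequality of [Efron and Stein, 1981]. We prove the cases that we need.

## 4 Single-period comparison

Let $U$ be uniform on $(0,1)$ and independent of everything else. Let $H_i$ and $\widehat H_i$ denote the distribution functions of $Y+U$ and $\widehat Y+U$, where $Y\sim d_i$ and $\widehat Y\sim\widehat d_i$.

**Lemma 4.1** (Single-period shift). *Suppose that Assumptions 2.1 and 2.2 hold, that $h>0$, and that $N\geqslant\log(2nK/\delta)/(2\gamma^2h^2)$. Then, with probability at least $1-\delta$,*
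$$H_i(x-h)\leqslant\widehat H_i(x)\leqslant H_i(x+h)\quad\text{for all }i\in[n],\ x\in\mathbb R.\tag{1}$$

*Remark 2.* No lower bound on $\widehat d_i$ is needed. The histograms may have empty cells.

## 5 Multi-period risk

### 5.1 Exact evaluation

The shifts in (1) add up over the periods, which controls all sequences of arms at once.

**Lemma 5.1** (Multi-period shift). *Suppose that Assumptions 2.1 and 2.2 hold, that $b$ is a positive integer, and that*
$$N\geqslant\frac{\tau^2}{2\gamma^2b^2}\log\frac{2nK}{\delta}.\tag{2}$$
*Then, with probability at least $1-\delta$, for all $a\in[n]^\tau$ and $k\in\mathbb Z$,*
$$F_a(k-b)\leqslant\widehat F_a(k)\leqslant F_a(k+b)\qquad\text{and}\qquad|\widehat q_a-q_a|\leqslant b.\tag{3}$$

**Corollary 5.2** (PAC bound with exact evaluation). *Suppose that Assumptions 2.1 and 2.2 hold, that $K\varepsilon\geqslant1$, and that (2) holds with $b=\lfloor K\varepsilon\rfloor$. Then, with probability at least $1-\delta$, every maximizer of $\widehat q_a$ has risk error at most $2\varepsilon$.*

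### 5.2 The CuRisk Algorithm

The masses $\widehat p_a(s)$ are the coefficients of the polynomial
$$\widehat G_a(z)\triangleq\prod_{t=1}^\tau\sum_{k=1}^K\widehat d_{a_t}(k)z^k,$$
so they can be computed exactly by multiplying it out. CuRisk instead approximates them by an inversion formula with a damping parameter $r$. Figure 1 restates the algorithm in our notation. The original optimizes over the number of pulls of each arm. This is equivalent, because $\widehat G_a$ depends only on those numbers.

> **Input:** $N$ samples of each arm and a scalar $r\in(0,1)$.
>
> Compute the histograms $\widehat d_1,\dots,\widehat d_n$, and define
> $$\widetilde F_a(m)\triangleq\sum_{k=1}^{m}\frac1{2kr^k}\sum_{j=1}^{2k}(-1)^j\,\Re\,\widehat G_a(re^{\iota j\pi/k}),\qquad\iota=\sqrt{-1}.$$
> **Output:** a sequence $a\in[n]^\tau$ that maximizes $\sup\{x:\widetilde F_a(\lfloor xK\rfloor)\leqslant\lambda\}$.

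*Figure 1: The CuRisk Algorithm of Yu and Nikolova.*

Two facts control the effect of this approximation. The first bounds the error in probability. The second says that $F_a$ has no flat stretch away from its tails, so that a small error cannot move the quantile far.

**Lemma 5.3** (Inversion error). *The function $\widetilde F_a$ is nondecreasing, and*
$$\widehat F_a\leqslant\widetilde F_a\leqslant\widehat F_a+\theta_a,\qquad\text{where }\theta_a\triangleq\frac{\widehat G_a(r^{2/3})}{1-r^2}.$$

In particular, CuRisk maximizes $\widetilde q_a\triangleq\min\{m:\widetilde F_a(m)>\lambda\}$, and $\widetilde q_a\leqslant\widehat q_a$.

**Lemma 5.4** (Atoms of the sum). *Suppose that Assumptions 2.1 and 2.2 hold. Then, for all $a\in[n]^\tau$ and $k\in\mathbb Z$,*
$$p_a(k)\geqslant\frac{4\gamma}{\tau}F_a(k)\big(1-F_a(k)\big).$$

**Theorem 5.5** (PAC bound for CuRisk). *Suppose that Assumptions 2.1 and 2.2 hold, and that*
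$$K\geqslant\frac{(\lambda+\gamma)(1-r^2)^2+2}{\varepsilon\gamma(1-r^2)^2},\tag{4}$$
$$N\geqslant\frac{32\tau^2}{(K\gamma\varepsilon-\lambda-\gamma)^2}\log\frac{4\cdot2^K\tau n^\tau}{\delta}.\tag{5}$$
*Suppose also that $e^{-5K/2}\leqslant\lambda\leqslant1/2$ or, more generally, that*
$$\tau(1-r^2)\,r^{2\tau/3}\left(\frac1{1-\lambda}+\frac{e^{-5K/2}}{\lambda}\right)\leqslant3.\tag{6}$$
*Then, with probability at least $1-\delta$, the output of CuRisk has risk error at most $2\varepsilon$.*

*Remark 3* (Relation to the published statement). Conditions (4) and (5) and the conclusion are those of [Yu and Nikolova, 2013a, Theorem 5.2]. Since $e^{-5K/2}<0.01$, that theorem holds unchanged for all $r$ and $\tau$ when $\lambda\in[0.01,0.5]$. It also holds for all $\lambda$ and $\tau$ when $r^{2/3}\leqslant2\lambda(1-\lambda)$. Indeed, we then have $r^{2/3}\leqslant1/2$ and hence $\tau r^{2\tau/3}\leqslant r^{2/3}$, while the bracket in (6) is at most $1/(\lambda(1-\lambda))$. Decreasing $r$ preserves (4) and (5).

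*Remark 4* (Sample size). Condition (4) gives $\lfloor K\varepsilon\rfloor>K\varepsilon-1-\lambda/\gamma>0$. Thus (4) and (5) imply the hypotheses of Corollary 5.2, with a factor of at least 64 to spare in $N$. With exact evaluation, the published guarantee therefore holds with no extra condition.

## 6 A counterexample

We show that (6) cannot be deleted, even with unlimited samples. Let $n=2$, $K=3$, $r=0.1$, $\gamma=10^{-12}$, $\varepsilon=10^{12}$ and $\lambda=0.003^\tau$, where $\tau$ is large. Then (4) holds. Let
$$d_1=(\gamma,\ 1-2\gamma,\ \gamma),\qquad d_2=(0.01,\ \gamma,\ 0.99-\gamma).$$
Write $D_i(z)=\sum_kd_i(k)z^k$ and $G_a=\prod_tD_{a_t}$. We have $D_1(r)>0.01$ and $0.001<D_2(r)<0.002$.

First, we locate the output. As $N\to\infty$, almost surely,
$$\widetilde F_a(1)\to5\big(G_a(r)-G_a(-r)\big).$$
Both arms satisfy $|D_i(-r)|<D_i(r)$. For large $\tau$, the limit therefore lies between $4G_a(r)$ and $6G_a(r)$ for every $a$. If $a$ uses arm 1 at least $\tau/2$ times, the limit exceeds $10^{-5\tau/2}>\lambda$, so eventually $\widetilde q_a=1$. If $a$ uses only arm 2, the limit is below $6\cdot0.002^\tau<\lambda$, so eventually $\widetilde q_a\geqslant2$. Hence, with probability tending to one as $N\to\infty$, the output $c$ uses arm 2 more than $\tau/2$ times, however ties are broken.

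Next, we bound the risk error of such a sequence $c$. With probability at least $0.01^\tau>\lambda$, every scaled reward from arm 2 equals 1 and every scaled reward from arm 1 equals 2. Thus $q_c\leqslant3\tau/2$. For $a=(1,\dots,1)$, the event $S_a\leqslant7\tau/4$ requires at least $\tau/4$ scaled rewards equal to 1. Its probability is at most $2^\tau\gamma^{\tau/4}=0.002^\tau<\lambda$, so $q_a>7\tau/4$. The risk error exceeds $\tau/12$, which is greater than $2\varepsilon$ once $\tau>24\varepsilon$.

## 7 Discussion

The statistical part of the multi-period bound follows from Hoeffding's inequality and one uniform perturbation. It needs no transform and no union bound over sequences of arms. The event in Lemma 5.1 does not depend on $\lambda$. By integrating over the level, Corollary 5.2 therefore extends to minimizers of the estimated average value-at-risk.

Two questions are left open. Condition (6) is sufficient, but we do not claim that it is necessary: for exactly which parameters does the CuRisk guarantee hold? Also, is the dependence on $\gamma$ in (2) optimal?

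## A Proofs for exact evaluation

**Proof of Lemma 4.1.** An average of $N$ i.i.d. indicators deviates from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$ [Hoeffding, 1963]. Apply this with $\eta=\gamma h$ to each of the $n$ arms and $K$ thresholds. With probability at least $1-\delta$, the distribution functions of $d_i$ and $\widehat d_i$ differ by at most $\gamma h$ everywhere, for all $i$. Averaging over $U$ gives $|\widehat H_i-H_i|\leqslant\gamma h$.

Both $H_i$ and $\widehat H_i$ equal 0 at $1$ and equal 1 at $K+1$. Between these points, $H_i$ has slope at least $\gamma$. The right inequality of (1) is trivial if $x\leqslant1$ or $x+h\geqslant K+1$. Otherwise,
$$H_i(x+h)\geqslant H_i(x)+\gamma h\geqslant\widehat H_i(x).$$
The left inequality is trivial if $x-h\leqslant1$ or $x\geqslant K+1$. Otherwise, $H_i(x-h)\leqslant H_i(x)-\gamma h\leqslant\widehat H_i(x)$. ∎

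**Proof of Lemma 5.1.** Work on the event (1) with $h=b/\tau$. Let $Y\sim d_i$, $\widehat Y\sim\widehat d_i$, $U$ and an arbitrary random variable $W$ be independent. Conditioning on $W$ gives
$$\mathbb P(W+Y+U\leqslant x-h)\leqslant\mathbb P(W+\widehat Y+U\leqslant x)\leqslant\mathbb P(W+Y+U\leqslant x+h).$$
Replace the summands of $\widehat S_a$ by those of $S_a$ one at a time, taking $W$ to be the sum of the other $\tau-1$ current summands. After $\tau$ steps,
$$\mathbb P(S_a+U\leqslant x-b)\leqslant\mathbb P(\widehat S_a+U\leqslant x)\leqslant\mathbb P(S_a+U\leqslant x+b).$$
At $x=k+1$, this is the first part of (3). The second part follows from $\widehat F_a(q_a+b)\geqslant F_a(q_a)>\lambda$ and $F_a(\widehat q_a+b)\geqslant\widehat F_a(\widehat q_a)>\lambda$. ∎

**Proof of Corollary 5.2.** Let $c$ be a maximizer. On the event (3), every $a$ satisfies $q_a\leqslant\widehat q_a+b\leqslant\widehat q_c+b\leqslant q_c+2b\leqslant q_c+2K\varepsilon$. ∎

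## B Proofs for the CuRisk Algorithm

**Proof of Lemma 5.3.** The average $\frac1{2k}\sum_{j=1}^{2k}(-1)^je^{\iota j\pi s/k}$ equals 1 if $s$ is an odd multiple of $k$, and 0 otherwise. The $k$-th term of $\widetilde F_a$ is therefore
$$\widehat p_a(k)+\sum_{s=3k,5k,\dots}\widehat p_a(s)\,r^{s-k}.$$
This gives monotonicity and the lower bound. For fixed $s$, the exponents $s-k$ that occur as $k$ varies are distinct even integers, each at least $2s/3$. Hence the extra terms total at most $\sum_s\widehat p_a(s)r^{2s/3}/(1-r^2)=\theta_a$. ∎

**Proof of Lemma 5.4.** Write $S_a=\sum_tY_t$ as a sum of scaled rewards, and let $S_a'=\sum_tY_t'$ be an independent copy. Put $W_t=\sum_{s<t}Y_s'+\sum_{s>t}Y_s$. If $S_a\leqslant k<S_a'$, then the sum crosses $k$ at some step when we exchange the summands in order. Thus
$$F_a(k)\big(1-F_a(k)\big)\leqslant\sum_{t=1}^\tau\mathbb P(Y_t\leqslant k-W_t<Y_t').$$
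Given $W_t$, the $t$-th event has probability of the form $f(1-f)\leqslant1/4$, and it is impossible unless $k-W_t\in[K]$. Moreover,
$$p_a(k)=\mathbb P(Y_t=k-W_t)\geqslant\gamma\,\mathbb P(k-W_t\in[K]).$$
Each of the $\tau$ terms is therefore at most $p_a(k)/(4\gamma)$. ∎

**Proof of Theorem 5.5.** Put $u=1-r^2$ and $\kappa=e^{-5K/2}<0.01$. We first check that $\kappa\leqslant\lambda\leqslant1/2$ implies (6). The factor before the bracket is at most $\tau ue^{-\tau u/3}\leqslant3/e$. The bracket is convex in $\lambda$ and is less than $2.1<e$ at both endpoints.

Now assume (6). Put $M=K\varepsilon-1-\lambda/\gamma$ and $b=\lceil M/8\rceil$. By (4),
$$M\geqslant\frac2{\gamma u^2}\geqslant\frac{2K}{u^2}\geqslant4.$$
Condition (5) implies (2), so we may work on the event (3). Let $c$ be the output, and suppose for contradiction that some $a$ has
$$q_a-q_c>2K\varepsilon\geqslant2M+2.$$
Since $\tau\leqslant q_c$ and $q_a\leqslant K\tau$, we have $K\tau>2M$, and hence $\tau u^2>4$. We bound $\theta=\theta_a$ from both sides.

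*Lower bound.* We have $\widetilde q_a\leqslant\widetilde q_c\leqslant\widehat q_c\leqslant q_c+b$. Lemma 5.3 and (3) then give
$$\lambda<\widetilde F_a(q_c+b)\leqslant F_a(q_c+2b)+\theta.$$
Consider the integers $k$ with $q_c+2b<k<q_a$. Each satisfies $\lambda-\theta<F_a(k)\leqslant\lambda$, and their total mass under $p_a$ is less than $\theta$. Their number is at least $7M/4-1\geqslant3M/2\geqslant3/(\gamma u^2)$. By Lemma 5.4, each has mass at least $(4\gamma/\tau)(\lambda(1-\lambda)-\theta)$. Therefore
$$\theta>\frac{12}{\tau u^2}\big(\lambda(1-\lambda)-\theta\big),$$
which is also trivially true when the right side is negative. Since $12<3\tau u^2$, we obtain
$$\tau u^2\theta>3\lambda(1-\lambda).\tag{7}$$

*Upper bound.* We always have $\widehat S_a\geqslant\tau$. With probability at least $1-\lambda$, we have $\widehat S_a\geqslant\widehat q_a\geqslant q_a-b\geqslant\tau+15M/8$. Hence
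$$u\theta=\mathbb E\,r^{2\widehat S_a/3}\leqslant r^{2\tau/3}\big(\lambda+(1-\lambda)r^{5M/4}\big).$$
Integrating $1/(1-v)\geqslant4v$ over $[0,u]$ gives $r\leqslant e^{-u^2}$, so $r^{5M/4}\leqslant\kappa$. By (6),
$$\tau u^2\theta\leqslant\tau u\,r^{2\tau/3}\big(\lambda+(1-\lambda)\kappa\big)\leqslant3\lambda(1-\lambda),$$
which contradicts (7). ∎
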